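# Scoring Functions of Bounded Depth Need Doubly Exponentially Many Hypotheses to Compute STV

Claude

*Autonomous unpublished manuscript*

## Abstract

A maximum likelihood voting rule lets each vote add a score to each hypothesis about the truth, and returns the hypotheses with the highest total. Conitzer, Rognlie and Xia showed that if the hypotheses are the $m!$ rankings of $m$ alternatives, then Single Transferable Vote (STV) can be obtained from several scores applied lexicographically, but not from one. We allow any finite set of hypotheses, and require only that the chosen hypothesis reveal the STV winner on profiles without ties, with no bound on the number of votes. With one score, the least possible number of hypotheses is exactly $\prod_{k=2}^m k^{\binom mk}$. This number is also a lower bound for every i.i.d. noise model, and it is attained if the model may generate ballots that are not rankings. With $d\le m-2$ lexicographic scores, we determine the logarithm of the least number within a factor of $\log_2 m!$. The number is doubly exponential in $m$ for every fixed $d$, and hypotheses of polynomially many bits suffice exactly when $d=\Omega(m)$. Finally, if the hypotheses are the rankings and the STV ranking must be returned, then exactly $m-1$ scores are needed. A single integer score that does this for up to $N$ votes has optimal magnitude $\Theta(N^{m-2})$ for fixed $m\ge3$.

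## 1 Introduction

One way to justify a voting rule is to regard the votes as independent noisy observations of an unknown truth, and to show that the rule selects the most likely truth. The log-likelihood of a hypothesis is a sum with one term per vote. Any rule justified in this way therefore maximizes an additive score. Whether a given rule has this form depends on what the hypotheses are allowed to be.

For Single Transferable Vote (STV), two choices have been studied. Conitzer and Sandholm [4] showed that STV is not a maximum likelihood estimator (MLE) when the hypotheses are the $m$ alternatives. Conitzer, Rognlie and Xia [3] took the hypotheses to be the $m!$ rankings. They called a rule that maximizes one additive score a *simple ranking scoring function* (SRSF). They called a rule that maximizes $d$ such scores lexicographically an *extended ranking scoring function* (ERSF) of depth $d$. On profiles without ties, STV is an ERSF of depth $m-1$ (their Theorem 2), but it is not an SRSF (their Theorem 3). If the number of votes is bounded, an SRSF can simulate it (their Proposition 3).

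This leaves open how far STV is from being an MLE. The truth need not be a ranking. Scoring rules and estimators over general sets have been studied by Myerson [10], Zwicker [18] and Pivato [14], and models in which the truth is a tournament appear in [1, 5]. A somewhat richer truth, or a second score, might be enough to account for STV.

The usual way to rule out such a representation is to exhibit a failure of consistency. Consistency properties of elimination rules are examined in [2, 7, 8], and Xia and Conitzer [17] count the pieces into which the profiles must be divided so that a rule is consistent on each. On profiles without ties, this count is at most $m!$ for STV, because the profiles with a given elimination order are closed under addition. We know of no earlier lower bound on the number of hypotheses that goes beyond this scale.

In this paper, we find the exact number. A single score that determines the STV winner on all profiles without ties needs

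$$F(m)=\prod_{k=2}^m k^{\binom mk}=2^{(1+o(1))\,2^m\log_2 m}$$

hypotheses, and this many suffice even for the STV ranking (Theorem 1). This is the number of ways to name a loser in every subset of the alternatives, although an STV count holds only $m-1$ rounds.

| $m$ | rankings | hypotheses needed |
|---|---|---|
| 3 | 6 | 24 |
| 4 | 24 | 20,736 |
| 5 | 120 | 309,586,821,120 |

We then give upper and lower bounds for every depth up to $m-2$ (Theorem 2). Every fixed depth needs doubly exponentially many hypotheses. At depth two, for example, the number is $2^{2^{(0.772\ldots+o(1))m}}$. Last, we return to rankings as hypotheses, and show that the depth $m-1$ in [3] is optimal. We also find the order of magnitude of the integer scores needed for $N$ votes, with $m$ fixed (Theorem 3). None of the lower bounds assumes neutrality.

The main idea is to turn a scoring function into a communication protocol. There is one player for each subset of the alternatives, who knows the plurality loser of that subset. STV follows these losers from large subsets to small ones. We construct profiles on which each score consults the players in the opposite order. This is a form of pointer chasing, where the cost of speaking in the wrong order is a classical theme [11, 13], although we use no theorem from that literature. Our protocols differ from those studied in work on the communication complexity of STV, such as [12], where the players are the voters.

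## 2 Definitions

Let $A$ be a set of $m\ge2$ alternatives, and let $L(A)$ be the set of their strict rankings. A *profile* is a finite multiset of rankings, called votes. We identify it with its vector of multiplicities in $\mathbb R^{L(A)}$. The profile containing each ranking once is $\mathbf 1$.

An *agenda* is a set $B\subseteq A$ with $|B|\ge2$. We write $\operatorname{top}(v,B)$ for the member of $B$ that $v$ ranks highest. For any $p\in\mathbb R^{L(A)}$, the vector $\operatorname{pl}^B(p)\in\mathbb R^B$ of plurality scores is given by

$$\operatorname{pl}^B_a(p)=\sum_{v:\ \operatorname{top}(v,B)=a}p(v).$$

A *plurality loser* of $B$ is a member with the smallest score.

STV starts from $A$ and deletes a plurality loser of the current agenda until one alternative remains. That alternative is the *STV winner*, and the reverse order of deletion, headed by the winner, is the *STV ranking*. A profile is *non-tied* if the plurality loser is unique in every round.

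**Definition 1** *A* scoring system *of depth $d$ consists of a finite nonempty set $\Theta$ of hypotheses and functions $s_1,\dots,s_d:L(A)\times\Theta\to\mathbb R$. Its* size *is $|\Theta|$. Write $s_i(p,\theta)=\sum_v p(v)s_i(v,\theta)$. On a profile $p$, the system returns $\Theta_d$, where $\Theta_0=\Theta$ and $\Theta_i=\arg\max_{\theta\in\Theta_{i-1}}s_i(p,\theta)$.*

The systems with $\Theta=L(A)$ are the ERSFs, and those among them of depth one are the SRSFs. Depth can always be increased by appending zero functions.

**Definition 2** *A scoring system* determines the STV winner *if its hypotheses can be labeled by alternatives so that, on every non-tied profile, every returned hypothesis is labeled by the STV winner. The least size of such a system of depth $d$ is $W_d(m)$. Determining the STV ranking is defined in the same way, and the corresponding least size is $R_d(m)$.*

Clearly $W_d(m)\le R_d(m)$. We will prove lower bounds for $W_d$ and upper bounds for $R_d$.

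**Definition 3** *A* noise model *consists of a finite set $\Theta$, a finite set of ballots containing $L(A)$, and a distribution $P(\cdot\mid\theta)$ on ballots for each $\theta\in\Theta$. On a profile $p$, its MLE returns the hypotheses maximizing $\prod_vP(v\mid\theta)^{p(v)}$. Definition 2 applies to MLEs as well.*

In [3, 4], every ballot is a ranking. We also admit other ballots, as happens in Condorcet's model of independent pairwise judgments (see [1]). The input profiles still consist of rankings.

**Definition 4** *A* loser function *$c$ assigns to every agenda $B$ a member $c(B)\in B$. To* follow *$c$ from a set is to replace the current set $B$ by $B\setminus\{c(B)\}$ repeatedly. Following $c$ from $A$ gives the* winner *and the* ranking *of $c$.*

There are exactly $F(m)$ loser functions.

## 3 Running a scoring system one agenda at a time

We first record that plurality scores in different agendas can be varied independently. This is known from Saari's work on voting paradoxes [16], and the inversion below is familiar from random utility theory [6]. Let $Z_B$ be the space of vectors in $\mathbb R^B$ whose coordinates sum to zero.

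**Lemma 1** *For every agenda $B$ there is a linear map $z_B:Z_B\to\mathbb R^{L(A)}$, taking rational vectors to rational vectors, such that $\operatorname{pl}^B(z_B(y))=y$ and $\operatorname{pl}^D(z_B(y))=0$ for every agenda $D\ne B$.*

**Proof:** Fix $b\in B$. It suffices to define $z_B$ on the basis vectors $e_a-e_b$, where $a\in B\setminus\{b\}$. For $\{a,b\}\subseteq C\subseteq B$, let $v_C$ be a vote that lists $A\setminus C$, then $a$, then $b$, and then the rest of $C$. Let $v'_C$ be the same vote with $a$ and $b$ exchanged. Regarding votes as unit vectors, $\operatorname{pl}^D(v_C-v'_C)$ equals $e_a-e_b$ if $\{a,b\}\subseteq D\subseteq C$, and is zero otherwise. Set

$$z_B(e_a-e_b)=\sum_{\{a,b\}\subseteq C\subseteq B}(-1)^{|B\setminus C|}(v_C-v'_C).$$

The claim follows because $\sum_{D\subseteq C\subseteq B}(-1)^{|B\setminus C|}$ is $1$ for $D=B$ and $0$ otherwise. ■

Now fix a scoring system. Every level $i$, agenda $B$ and hypothesis $\theta$ define a linear functional on $Z_B$:

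$$\ell^\theta_{i,B}(y)=s_i(z_B(y),\theta).$$

Call $y\in Z_B$ *generic* if it is rational, its coordinates are distinct, and $\ell^\theta_{i,B}(y)\ne\ell^{\theta'}_{i,B}(y)$ whenever these two functionals are different. The last two conditions exclude finitely many hyperplanes, so generic vectors are dense in $Z_B$. The *loser* of a generic vector is the alternative with the smallest coordinate. An *input* is a family $(y_B)$ of generic vectors, one for each agenda. Their losers form a loser function.

List the agendas as $B_1,\dots,B_T$ in order of nondecreasing size. Given an input, we start with $S=\Theta$ and make $d$ *passes*. Pass $i$ proceeds as follows.

- Keep the members of $S$ that maximize $s_i(\mathbf 1,\theta)$.
- For $t=1,\dots,T$, keep the members of $S$ that maximize $\ell^\theta_{i,B_t}(y_{B_t})$. We call this the *step of $B_t$*.

The sequence of sets obtained is the *run* on this input. The result of a step depends only on the current set and on the vector of that one agenda.

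**Lemma 2** *Runs have the following properties.*

*(a) Fix a step and the current set $S$. The sets produced by two generic vectors are equal or disjoint. If they are equal, and the midpoint of the vectors is generic, then the midpoint produces the same set.*

*(b) If the system determines the STV winner, then any two inputs with the same run have loser functions with the same winner. For this, it is enough that the system be correct on the non-tied profiles that contain every ranking.*

**Proof:** For (a), group the members of $S$ according to their functional at this step. At a generic vector, different groups have different values, so exactly one group survives. A functional that strictly exceeds the others at two points also does so at their midpoint.

For (b), take an input and put

$$p_\varepsilon=\mathbf 1+\sum_{t=1}^T\varepsilon^t z_{B_t}(y_{B_t}).$$

For small rational $\varepsilon>0$, all coordinates are positive and rational. Hence a positive multiple of $p_\varepsilon$ is a profile containing every ranking. By Lemma 1, $\operatorname{pl}^{B_t}(p_\varepsilon)$ is a constant vector plus $\varepsilon^t y_{B_t}$. The profile is therefore non-tied, and its STV winner is the winner of the input's loser function.

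Moreover,

$$s_i(p_\varepsilon,\theta)=s_i(\mathbf 1,\theta)+\sum_{t=1}^T\varepsilon^t\ell^\theta_{i,B_t}(y_{B_t}).$$

There are finitely many of these polynomials. For sufficiently small $\varepsilon$, their values are ordered lexicographically by their coefficients. On our profile, the system thus returns exactly the last set of the run. This set is nonempty, and its members are labeled by the winner. ■

## 4 Depth one and maximum likelihood

We begin with the construction.

**Proposition 1** *$R_1(m)\le F(m)$. Moreover, there is a noise model with $F(m)$ hypotheses, whose ballots need not be rankings, and whose MLE determines the STV ranking.*

**Proof:** Let the hypotheses be the loser functions, each labeled by its ranking, and let

$$s(v,c)=-\bigl|\{B:\operatorname{top}(v,B)=c(B)\}\bigr|.$$

Then $s(p,c)=-\sum_B\operatorname{pl}^B_{c(B)}(p)$. This is maximal exactly when $c$ names a plurality loser in every agenda. On a non-tied profile, following any such $c$ reproduces the STV count.

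For the noise model, let a ballot name one favorite in each agenda. A ranking $v$ is the ballot $B\mapsto\operatorname{top}(v,B)$. Given $c$, draw the favorites independently. In agenda $B$, the alternative $c(B)$ has probability $1/(2|B|-1)$, and each other member has probability $2/(2|B|-1)$. Then $\log_2P(v\mid c)$ equals $s(v,c)$ plus a constant. ■

This construction appears wasteful, since almost all of a loser function is irrelevant to its winner. Nevertheless, not one hypothesis can be saved.

**Theorem 1** *For every $m\ge2$, we have $W_1(m)=R_1(m)=\prod_{k=2}^m k^{\binom mk}$.*

**Proof:** Take a system of depth one that determines the STV winner. By Lemma 2(a), two different runs are disjoint from the first step at which they differ. So $|\Theta|$ is at least the number of runs. We show that every partial run ending just before the step of an agenda $B$ can be continued in at least $|B|$ ways at that step. This gives at least $\prod_B|B|=F(m)$ runs, and Proposition 1 then completes the proof.

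Fix an input that produces the partial run. The proper supersets of $B$ come after $B$ in the list. We may therefore change their vectors, without affecting the partial run, so that following the losers from $A$ leads to $B$. From now on we vary only $y_B$.

For $x\in B$, let $g(x)$ be the alternative that remains when we follow the losers from $B\setminus\{x\}$. Thus $g(x)\in B\setminus\{x\}$, and if $y_B$ has loser $x$, the overall winner is $g(x)$. There is only one pass, so $y_B$ is consulted only once. Two values of $y_B$ that produce the same set at this step hence produce the same complete run. By Lemma 2(b), they give the same winner.

For each $x\in B$, consider the vector with entry $0$ at $x$, entry $1$ at $g(x)$, and entry $3$ elsewhere. Subtract its mean to put it in $Z_B$. Perturb these $|B|$ vectors slightly, so that they and all their pairwise midpoints are generic. This is possible because only finitely many hyperplanes must be avoided. Call the results $y^x$. The loser of $y^x$ is $x$.

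Suppose that $y^x$ and $y^{x'}$ produce the same set, where $x\ne x'$. Then $g(x)=g(x')=a$ for some $a\notin\{x,x'\}$. By Lemma 2(a), their midpoint produces that set too, so it must also give the winner $a$. Up to a constant and the small perturbation, however, the midpoint has entry $1$ at $a$, entries $3/2$ at $x$ and $x'$, and entry $3$ elsewhere. Its loser is $a$, so $a$ is eliminated. This contradiction shows that the vectors $y^x$ produce $|B|$ different sets. ■

**Corollary 1** *Every noise model whose MLE determines the STV winner has at least $F(m)$ hypotheses. This holds even if some probabilities are zero.*

**Proof:** On profiles that contain every ranking, a hypothesis that gives some ranking probability zero has likelihood zero. Not all hypotheses can be of this kind, since the MLE would then return the same set on all these profiles. The log-likelihoods of the other hypotheses form a system of depth one that agrees with the MLE on these profiles. By Lemma 2(b), no other profiles are needed in the proof of Theorem 1. ■

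For $m\ge3$ we have $F(m)>m!$. In particular, no SRSF always puts the STV winner first on non-tied profiles, however it uses the lower positions.

## 5 Trading depth for size

With a second score, a system can first settle the early rounds, and then consider only subsets of the alternatives that remain. The cost of looking ahead from $k$ alternatives to $k'$ is governed by $\binom k{k'}$. For $1\le d\le m-2$, define

$$Q(m,d)=\max_{m=k_0>k_1>\dots>k_d\ge2}\ \ \min_{1\le i\le d}\binom{k_{i-1}}{k_i}.$$

**Lemma 3** *For $1\le d\le m-2$, we have $R_d(m)\le(m!)^{Q(m,d)}$.*

**Proof:** Write $Q=Q(m,d)$ and set $k_0=m$. Given $k_{i-1}\ge2$, let $k_i$ be the largest $k$ with $2\le k<k_{i-1}$ and $\binom{k_{i-1}}k>Q$. If there is no such $k$, set $k_i=1$ and stop. By the definition of $Q$, we stop at some index $e\le d$.

A hypothesis is a sequence $\theta=(c_1,\dots,c_e)$ of the following kind. Put $A_0=A$. The function $c_i$ names a loser in every agenda $B\subseteq A_{i-1}$ with $|B|>k_i$. Following $c_i$ from $A_{i-1}$ leads to a set $A_i$ of size $k_i$. We label $\theta$ by the resulting ranking. Let $s_i(v,\theta)$ be minus the number of agendas $B$ in the domain of $c_i$ with $\operatorname{top}(v,B)=c_i(B)$.

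Consider a non-tied profile. By induction on $i$, the hypotheses surviving level $i$ are exactly those in which $c_1,\dots,c_i$ name only plurality losers. In all of them, $A_i$ is the set of $k_i$ alternatives left by STV. So the system determines the STV ranking.

Each size $k\in\{2,\dots,m\}$ satisfies $k_i<k\le k_{i-1}$ for exactly one $i$. The domain of that $c_i$ contains $\binom{k_{i-1}}k\le Q$ agendas of size $k$. Hence there are at most $\prod_{k=2}^m k^Q=(m!)^Q$ hypotheses. ■

The lower bound uses an adversary. Whenever a step would reveal information, the adversary halves the set of surviving hypotheses, as in the game of Pudlák and Impagliazzo [15]. It also steers the count through agendas about which nothing has been revealed. We find such agendas by Lubell's method of averaging over chains [9].

**Lemma 4** *For $1\le d\le m-2$, we have $W_d(m)\ge2^{Q(m,d)}$.*

**Proof:** Let $k_0>\dots>k_d$ attain $Q=Q(m,d)$. Suppose that a system of depth $d$ with $|\Theta|<2^Q$ determines the STV winner. For every agenda $B$ and every $x\in B$, fix a generic vector in $Z_B$ with loser $x$. Every loser function now specifies an input.

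We build a run step by step. For each agenda we maintain a nonempty set $D_B\subseteq B$, initially all of $B$. A loser function is *allowed* if $c(B)\in D_B$ for every $B$. At all times, all allowed functions will have produced the same run so far.

*Marking.* Consider a step of an agenda $B$. If all members of $D_B$ produce the same next set, we simply take the step. Otherwise, we choose a smallest of the possible next sets, restrict $D_B$ to the members that produce it, and *mark* $B$. By Lemma 2(a), the number of surviving hypotheses is at least halved. Hence fewer than $Q$ markings occur in the entire run.

*Steering.* We also build a chain $A=C_m\supset C_{m-1}\supset\cdots$ with $|C_k|=k$. At the start of pass $i$, it ends at $C_{k_{i-1}}$. During that pass, we pause just after the steps of all agendas of size at most $k_i$. We extend the chain to $C_{k_i}$ and set

$$D_{C_k}=C_k\setminus C_{k-1}\qquad(k_i<k\le k_{i-1}).\tag{1}$$

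This is a valid restriction if these agendas $C_k$ are unmarked, because then $D_{C_k}$ is still all of $C_k$. We now show that such an extension exists.

For a set $C$, define

$$\Phi(C)=\sum_{\substack{B\subseteq C\text{ marked}\\|B|\ge k_d}}\binom{|C|}{|B|}^{-1}.$$

We maintain the following invariant, in which $C$ is the current end of the chain:

$$\Phi(C)\le\frac{\text{number of markings so far}}Q<1.\tag{2}$$

It holds initially. Suppose that $B$ is marked in pass $i$ before the pause. Then $|C|=k_{i-1}$, and $B$ contributes only if $k_d\le|B|\le k_i$. In that case, the unimodality of binomial coefficients gives

$$\binom{k_{i-1}}{|B|}\ge\min\left\{\binom{k_{i-1}}{k_i},\binom{k_{i-1}}{k_d}\right\}\ge\min\left\{\binom{k_{i-1}}{k_i},\binom{k_{d-1}}{k_d}\right\}\ge Q.$$

So $\Phi(C)$ increases by at most $1/Q$. An agenda marked in pass $i$ after the pause is larger than the new end of the chain, and contributes nothing.

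At the pause itself, extend the chain from $C$ by deleting uniformly random alternatives. Let $X$ be the number of marked agendas among the $C_k$ with $k_i<k\le k_{i-1}$. A set $B\subseteq C$ with $|B|>k_i$ lies on the extension with probability $1/\binom{|C|}{|B|}$. A set $B\subseteq C$ with $|B|\le k_i$ is contained in $C_{k_i}$ with probability $\binom{k_i}{|B|}/\binom{|C|}{|B|}$. Therefore

$$\mathbb E\bigl[X+\Phi(C_{k_i})\bigr]=\Phi(C).$$

Choose an extension with $X+\Phi(C_{k_i})\le\Phi(C)<1$. Then $X=0$, so (1) is valid, and (2) is preserved.

*The contradiction.* After the last pass, the chain ends at the agenda $C=C_{k_d}$. It is unmarked, since otherwise it would contribute $1$ to $\Phi(C)$. It was not restricted in (1) either, so $D_C=C$. Take any allowed loser function $c$. Following $c$ from $A$ leads to $C$, so its winner $a$ lies in $C$. Changing $c(C)$ to $a$ gives another allowed function, whose winner is not $a$. The two functions have the same run, which contradicts Lemma 2(b). ■

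Together, the two lemmas give the trade-off.

**Theorem 2** *For $1\le d\le m-2$,*

$$2^{Q(m,d)}\le W_d(m)\le R_d(m)\le(m!)^{Q(m,d)}.$$

To state its consequences, let $h$ be the binary entropy function, and put

$$\gamma_d=\max_{1=\alpha_0\ge\alpha_1\ge\dots\ge\alpha_d\ge0}\ \ \min_{1\le i\le d}\ \alpha_{i-1}\,h(\alpha_i/\alpha_{i-1}),$$

where a term with $\alpha_{i-1}=0$ is zero. Taking $\alpha_i=2^{-i}$ shows that $\gamma_d>0$. We have $\gamma_1=1$, and $\gamma_2=0.772\ldots$ is the positive solution of $h(\alpha)=\alpha$.

**Corollary 2** *The following statements hold for $W_d(m)$, and also for $R_d(m)$.*

*(a) For fixed $d$ and $m\to\infty$, we have $\log_2\log_2W_d(m)=(\gamma_d+o(1))m$.*

*(b) Let $d=d(m)$ satisfy $1\le d\le m-2$. Then $\log_2W_d(m)$ is bounded by a polynomial in $m$ if and only if $d=\Omega(m)$.*

**Proof:** By Theorem 2, it suffices to estimate $Q(m,d)$. For (a), we use $\log_2\binom nk=n\,h(k/n)+O(\log m)$ for $n\le m$. Setting $\alpha_i=k_i/m$ gives the upper bound. For the lower bound, take optimal $\alpha_i$. They are positive and strictly decreasing because $\gamma_d>0$, so $k_i=\lfloor\alpha_i m\rfloor$ is admissible for large $m$.

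For (b), every admissible sequence has a gap $k_{i-1}-k_i\le m/d$. Thus $Q(m,d)\le m^{m/d}$, which is polynomial if $d=\Omega(m)$. Otherwise, $j=\lfloor m/(2d)\rfloor$ tends to infinity along a subsequence. There, the choice $k_i=m-ij$ gives $Q(m,d)\ge\binom{\lceil m/2\rceil+j}{j}$, which eventually exceeds every fixed power of $m$. ■

## 6 Rankings as hypotheses

We now take $\Theta=L(A)$ and require the STV ranking itself to be returned, as in [3]. Corollary 2 already implies that the depth must be linear in $m$. A direct argument gives the exact depth. It also gives the cost of replacing the levels by one score when the number of votes is bounded.

A *$k$-block* is a maximal set of rankings that agree in their last $m-k$ positions. For a score function $s$, write $s_r$ for the vector $(s(v,r))_{v\in L(A)}$. Let $\Delta_k(s)$ be the largest value of $\|s_r-s_{r'}\|_\infty$ over rankings $r,r'$ in a common $k$-block.

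**Lemma 5** *For every $m\ge3$ there is a constant $K$ with the following property. Let $2\le k<m$ and $N\ge1$. Suppose that, on every non-tied profile with at most $N$ votes, the STV ranking has maximal $s$-score within its $(k+1)$-block, possibly tied with other rankings. Then $\Delta_k(s)\le(K/N)\,\Delta_{k+1}(s)$.*

**Proof:** All constants below depend only on $m$. Since $\Delta_k(s)\le\Delta_{k+1}(s)$, we may assume that $N$ is large. Let $r,r'$ lie in one $k$-block. Let $B$ be the set of their first $k+1$ alternatives, and let $a$ be the one in position $k+1$. For $b\in B\setminus\{a\}$, choose a ranking $r^b$ in the same $(k+1)$-block with $a$ first and $b$ in position $k+1$. Define the hyperplane

$$E_b=\{p\in\mathbb R^{L(A)}:\operatorname{pl}^B_a(p)=\operatorname{pl}^B_b(p)\}.$$

The elimination orders of $r$ and $r^b$ agree until they reach $B$. Afterwards they share no agenda, because $a$ is absent in the first and present in the second. By Lemma 1, there is therefore a positive vector $p\in E_b$, with coordinates summing to less than $1/2$, such that:

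- in $B$, the scores of $a$ and $b$ are strictly below all others;
- in every other agenda on either elimination order, the prescribed alternative is the unique plurality loser.

These conditions define a nonempty relatively open subset of $E_b$. Fix a basis of $E_b$ within it, independently of $s$ and $N$.

Let $p$ belong to this basis. Round $Np$ down to an integer vector, and add $m!+1$ votes that rank $b$ first. For large $N$, this is a non-tied profile with at most $N$ votes and STV ranking $r$. If the added votes rank $a$ first instead, the STV ranking is $r^b$. The functional $s_r-s_{r^b}$ is nonnegative on the first profile and nonpositive on the second. Both profiles are within $\ell_1$-distance $2\cdot m!+1$ of $Np$, so

$$|\langle s_r-s_{r^b},p\rangle|\le(2\cdot m!+1)\,\Delta_{k+1}(s)/N.$$

Hence the restriction of $s_r-s_{r^b}$ to $E_b$ has norm $O(\Delta_{k+1}(s)/N)$. The same holds for $s_{r'}-s_{r^b}$, and so for $s_r-s_{r'}$. Since $k\ge2$, there are at least two choices of $b$. By Lemma 1 they give different hyperplanes, which together span $\mathbb R^{L(A)}$. The bound therefore holds on the whole space. ■

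**Theorem 3** *Let $m\ge3$.*

*(a) The least depth of an ERSF that agrees with STV on all non-tied profiles is $m-1$.*

*(b) Consider the SRSFs with integer scores that agree with STV on all non-tied profiles with at most $N$ votes. For fixed $m$ and $N\to\infty$, the least possible value of $\max_{v,r}|s(v,r)|$ is $\Theta(N^{m-2})$.*

**Proof:** The upper bounds come from the construction in [3]. Write $r(k)$ for the alternative in position $k$ of $r$. Let $u_k(v,r)=-1$ if $r(k)=\operatorname{top}(v,\{r(1),\dots,r(k)\})$, and let $u_k(v,r)=0$ otherwise. Maximizing $u_m,\dots,u_2$ lexicographically carries out STV. With at most $N$ votes, each total is an integer in $[-N,0]$. The single score $\sum_{k=2}^m(N+1)^{k-2}u_k$ therefore has the same maximizers.

For the lower bound in (a), suppose that $s_1,\dots,s_d$ agree with STV and $d\le m-2$. We show by induction that $\Delta_{m-i}(s_i)=0$ for every $i\le d$. By the induction hypothesis, the levels before $i$ are constant on $(m-i+1)$-blocks. So the entire $(m-i+1)$-block of the STV ranking survives those levels, and the STV ranking must maximize $s_i$ within it. Lemma 5 applies with $k=m-i$ and every $N$, which proves the claim. All $d$ levels are thus constant on $2$-blocks. The ERSF then never returns a single ranking, a contradiction.

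For the lower bound in (b), if $N$ is large, some non-tied profile has at most $N$ votes. Its STV ranking must beat the other ranking in its $2$-block, so integrality gives $\Delta_2(s)\ge1$. Applying Lemma 5 for $k=2,\dots,m-1$ yields

$$2\max_{v,r}|s(v,r)|\ge\Delta_m(s)\ge(N/K)^{m-2}.\qquad■$$

## 7 Conclusions

Conitzer, Rognlie and Xia showed that rankings support a lexicographic scoring representation of STV, but not a simple one. We measured the gap between the two when the number of votes is unbounded. A simple representation needs exactly as many hypotheses as there are loser functions, even if only the winner is wanted. Any fixed number of further scores leaves the size doubly exponential, and rankings themselves require all $m-1$ levels. For a bounded number of votes, one score on rankings suffices, but each level that is removed costs a factor of order $N$ in the magnitude of integer scores.

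Two questions remain open here. First, Corollary 1 covers noise models that generate only rankings, but the matching model of Proposition 1 also generates other ballots. We do not know whether $F(m)$ hypotheses suffice without them. Second, for $2\le d\le m-2$, Theorem 2 leaves a factor of $\log_2m!$ in the logarithm of the size. In particular, we do not know whether determining the winner and determining the ranking have exactly the same cost at these depths, as they do at depth one.
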